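\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LMI}{\mathrm{LMI}}

\title{Exact Stability and $\ell^2$-gain Conditions for Gain-scheduled Event-triggered Try-once-discard Control with Full-rank Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gain-scheduling control over the event-triggered try-once-discard protocol, for which Wakaiki gave sufficient conditions for practical stability and an $\ell^2$-gain bound. We construct a hierarchy of linear matrix inequalities that certifies these properties and is feasible whenever those conditions are. If the noise matrix has full row rank and the relative thresholds are below one, the hierarchy is exact: some level is feasible if and only if the loop is practically stable for all absolute thresholds and its gain is below the prescribed value. Under these assumptions, the gain bounds of a stable loop converge to the true gain at a quantified rate. An analogous result, with exponential input-to-state stability in place of practical stability, holds for switching control. We also prove that deciding practical stability is coNP-hard.
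\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{vent-triggered} control saves communication by releasing a measurement only when the copy held by the controller has become inaccurate \cite{Tabuada,HDT}. When sensors share a network, the try-once-discard (TOD) protocol gives priority to the sensor whose copy is least accurate \cite{Walsh,Donkers}. Wakaiki \cite{Wakaiki} combined the two mechanisms and scheduled the feedback gain on the largest error. The main theorem of \cite{Wakaiki} gives linear matrix inequalities (LMIs) that guarantee practical stability, a decay rate, and an $\ell^2$-gain bound. It replaces the protocol by a sector bound on the errors, so it cannot certify a loop in which one of the frozen gains is destabilizing.

Finer models are available for periodic event-triggered control. In \cite{HDT} the held measurement is part of the state of a piecewise linear system, and in \cite{Lifting} a continuous-time gain problem is reduced without loss to one for such a system. The final tests use piecewise quadratic functions and the S-procedure, as in \cite{JR}, and are sufficient conditions. Finite strings of events are used to abstract the traffic in \cite{Traffic}, and \cite{GM} derives input-to-state stability from exponential stability. For switched linear systems, path-dependent quadratic functions give exact or asymptotically exact conditions for stability, gain, and cost \cite{LD,PEDJ,Ninite}. These results concern exogenous switching. In the TOD loop, the state and the noise determine the switching, and the scheduled gain is a discontinuous, piecewise rational function of them. We are not aware of an exact test for this loop.

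In this paper, we give such a test. It is a hierarchy of LMIs that covers every case certified in \cite{Wakaiki}. It is necessary and sufficient for the actual closed loop if the noise matrix has full row rank and the relative thresholds are below one, as in the example of \cite{Wakaiki}. In that case it recovers the true $\ell^2$-gain and the best decay rate that persists under noise. The required level depends on norms and margins but not on the dimensions of the system.

We partition the ratios of held to current measurements, and attach quadratic functions to strings of cells, following \cite{LD}. The converse combines the classical penalty argument of Finsler with three properties of the protocol. First, small noise reproduces the trajectories of its closure. This idea is familiar from generalized solutions \cite{SGT}, but we also need it on an infinite horizon. Second, practical stability alone forces exponential stability. Third, noise can imitate any initial state from rest.

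Section II describes the loop. Section III treats gain-scheduling control, switching control, and complexity. Section IV computes the exact gain in an example to which the conditions of \cite{Wakaiki} do not apply, and Section V concludes.

\paragraph*{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and their induced norms. The pseudoinverse of $D$ is $D^\dagger$, the $i$th unit vector is $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. The symbol $\star$ denotes a block fixed by symmetry. A quotient $\alpha/0$ equals $+\infty$ if $\alpha>0$ and $-\infty$ otherwise.

\section{Problem Statement}
The plant is
\begin{equation}
\begin{cases}
x[k+1]=Ax[k]+Bu[k]\\
y[k]=Cx[k]+Dw[k]\\
z[k]=Fx[k],
\end{cases}
\end{equation}
with state $x\in\mathbb R^{n_x}$, input $u$, measurement $y\in\mathbb R^{n_y}$, noise $w\in\mathbb R^{n_w}$, and performance signal $z$. The \emph{memory} $v[k]\in\mathbb R^{n_y}$ contains the values last released before time $k$. We put $\xi:=(x,v)$ and $\zeta:=(x,v,w)$.

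{\bf Event-triggered TOD protocol \cite{Wakaiki}:}
Fix $\Delta_{\max}>\Delta_{\min}\ge0$, weights $\lambda_i>0$, and absolute thresholds $\delta_i\ge0$, and let
\[
E_i':=\frac{|v_i[k]-y_i[k]|-\delta_i}{\lambda_i|y_i[k]|}.
\]
The set $S[k]$ of transmitting sensors is chosen as follows.
\begin{enumerate}
\item If $\max_iE_i'<\Delta_{\min}$, then $S[k]=\emptyset$.
\item If $\max_iE_i'\ge\Delta_{\max}$, then $S[k]=\{i:E_i'\ge\Delta_{\max}\}$.
\item Otherwise $S[k]$ consists of one maximizer of $E_i'$.
\end{enumerate}
Then $v_i[k+1]=y_i[k]$ for $i\in S[k]$, and $v_i[k+1]=v_i[k]$ for $i\notin S[k]$. \hfill$\Box$

Let $E[k]$ be $\max_iE_i'$ clipped to $[\Delta_{\min},\Delta_{\max}]$. The protocol guarantees the sector bound
\begin{equation}\label{eq:sector}
|v_i[k+1]-y_i[k]|\le\lambda_iE[k]\,|y_i[k]|+\delta_i,
\end{equation}
and the controller is $u[k]=K(E[k])v[k+1]$. A \emph{trajectory} is a solution of this closed loop for any initial value $\xi[0]$, any noise, and any resolution of ties. For $\delta=0$, scalar multiples of trajectories are trajectories.

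\begin{definition}[Practical stability and decay rate]
The loop is \emph{practically stable} if for every $\bar w\ge0$ there is $\eta$ such that every trajectory with $\sup_k\|w[k]\|_\infty\le\bar w$ satisfies $\limsup_k\|x[k]\|\le\eta$. The \emph{robust decay rate} $\sigma_*$ is the infimum of all $\sigma\in(0,1)$ for which there is $M$ such that
\[
\|x[k]\|\le M\sigma^k\|x[0]\|+M\sup_l\|w[l]\|\quad\forall k
\]
along all trajectories with $\delta=0$. If there is no such $\sigma$, we set $\sigma_*:=\infty$.
\end{definition}

\begin{definition}[$\ell^2$-gain]
The \emph{$\ell^2$-gain} $\gamma_*\in[0,\infty]$ is the infimum of all $\gamma>0$ such that $\|z\|_{\ell^2}\le\gamma\|w\|_{\ell^2}$ whenever $\delta=0$, $\xi[0]=0$, and $w\in\ell^2$.
\end{definition}

The initial memory is not specified in \cite{Wakaiki}. Here it is arbitrary for stability and zero for the gain. The inequality $\sigma_*<1$ expresses exponential input-to-state stability. Every $\sigma>\sigma_*$ is a decay rate in the sense of \cite{Wakaiki}, where $w=0$.

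The following assumption is used only where it is mentioned.
\begin{assumption}\label{as}
The matrix $D$ has full row rank, and $\lambda_i\Delta_{\max}<1$ for all $i$.
\end{assumption}

\section{Main Results}
\subsection{Gain-scheduling control}
Given gains $K_1$ and $K_2$, let
\begin{gather*}
K(E):=\alpha(E)K_1+(1-\alpha(E))K_2,\\
\alpha(E):=\frac{\Delta_{\max}-E}{\Delta_{\max}-\Delta_{\min}}.
\end{gather*}
For $\delta=0$ the protocol depends only on the ratios $v_i/y_i$, which we write as $\tan\theta_i$. Put $f_i(\theta_i):=|\tan\theta_i-1|/\lambda_i$, with $f_i(\pi/2):=\infty$. A \emph{mode} is a triple $b=(\theta,S,E)$ with $\theta\in[0,\pi]^{n_y}$, $S\subseteq\{1,\dots,n_y\}$, and $E\in[\Delta_{\min},\Delta_{\max}]$ such that
\begin{itemize}
\item $f_i(\theta_i)\le E$ for $i\notin S$;
\item $\min\{f_i(\theta_i),\Delta_{\max}\}=E$ for $i\in S$;
\item $E=\Delta_{\min}$ if $S=\emptyset$, and $E=\Delta_{\max}$ if $|S|\ge2$.
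\end{itemize}
The set of modes is compact. With $y=Cx+Dw$, define matrices $G(\theta)$ and $H(S,E)$ by
\begin{align*}
(G(\theta)\zeta)_i&:=v_i\cos\theta_i-y_i\sin\theta_i,\\
H(S,E)\zeta&:=(Ax+BK(E)v^+,\ v^+),
\end{align*}
where $v_i^+:=y_i$ for $i\in S$ and $v_i^+:=v_i$ otherwise. We also write $G(b)$ and $H(b)$. A finite or infinite sequence is a \emph{relaxed trajectory} if there are modes $b[k]$ with
\[
G(b[k])\zeta[k]=0,\qquad \xi[k+1]=H(b[k])\zeta[k].
\]
Every trajectory with $\delta=0$ is a relaxed trajectory; take $\theta_i=\pi/4$ when $v_i=y_i=0$. Every relaxed trajectory satisfies \eqref{eq:sector} with $\delta=0$.

Fix integers $N\ge1$ and $m\ge2$, and divide $[0,\pi]$ into $m$ closed intervals of equal length. A \emph{cell} $a$ is specified by a set $S_a$ and a product $\prod_i[\theta^{a,1}_i,\theta^{a,2}_i]$ of these intervals. It consists of the modes with $S=S_a$ and $\theta$ in this product. Let $\Sigma$ be the set of nonempty cells, and let $E^{a,1}$ and $E^{a,2}$ be the extreme values of $E$ on $a$. These data are found by comparing the ranges of the scalar functions $f_i$. Put
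\[
G_{a,q}:=G(\theta^{a,q}),\quad H_{a,q}:=H(S_a,E^{a,q})\quad(q=1,2).
\]
For a word $\omega\in\Sigma^N$ and $a\in\Sigma$, let $\omega^+$ consist of the last $N$ letters of $\omega a$.

We say that $\LMI(\sigma,\gamma)$ is \emph{feasible at level $(N,m)$} if there are matrices $P_\omega\succ0$ and diagonal matrices $U_{\omega,a}\succeq0$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}\Gamma_{\omega,a}&H_{a,q}^\top P_{\omega^+}\\ \star&P_{\omega^+}\end{bmatrix}\succ0
\end{equation}
for all $\omega\in\Sigma^N$, $a\in\Sigma$, and $q=1,2$, where
\begin{align*}
\Gamma_{\omega,a}:={}&\mathrm{diag}(\sigma^2P_\omega,\gamma^2I)-\mathrm{diag}(F^\top F,0,0)\\
&+G_{a,1}^\top U_{\omega,a}G_{a,2}+G_{a,2}^\top U_{\omega,a}G_{a,1}.
\end{align*}
We call it \emph{feasible} if it is feasible at some level.

\begin{theorem}\label{thm:GS}
Let $\sigma\in(0,1]$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\LMI(\sigma,\gamma)$ is feasible, then $\sigma_*<\sigma$, $\gamma_*<\gamma$, and for every $\delta$ the loop is practically stable with
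\[
\eta=\rho\big(\|D\|_\infty\bar w+\max_i\delta_i\big),
\]
where $\rho$ does not depend on $\bar w$ or $\delta$.
\item[(b)] If the LMIs of \cite[Thm.~3.1]{Wakaiki} are feasible for $(\sigma,\gamma)$, then so is $\LMI(\sigma,\gamma)$.
\item[(c)] Let Assumption \ref{as} hold, and let the loop be practically stable for $\delta=0$. Then $\sigma_*<1$ and $\gamma_*<\infty$. If $\sigma>\sigma_*$, then $\LMI(\sigma,\gamma)$ is feasible for all large $\gamma$. Moreover, there are constants $c_0,m_0$, depending on the system, such that $\LMI(1,\gamma)$ is feasible at level $(N,m)$ whenever
\begin{equation}\label{eq:rate}
\gamma^2\ge\gamma_*^2+\frac{c_0}{\sqrt N},\qquad N\ge c_0^2,\qquad m\ge m_0^N.
\end{equation}
\end{enumerate}
In particular, under Assumption \ref{as}, $\LMI(1,\gamma)$ is feasible if and only if $\gamma_*<\gamma$ and the loop is practically stable for every $\delta$ (equivalently, for $\delta=0$).
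\end{theorem}

The proof uses four lemmas, in all of which $\delta=0$. The first turns an inequality along relaxed trajectories into a solution of \eqref{eq:LMI}.

\begin{lemma}\label{lem:LMI}
Let $0<\varepsilon\le1\le c$, and suppose that
\begin{multline}\label{eq:diss}
\sum_{k<j}\sigma^{-2k}\big(\|z[k]\|^2-\gamma^2\|w[k]\|^2+\varepsilon\|\zeta[k]\|^2\big)\\ \le c\|\xi[0]\|^2
\end{multline}
for all $j$ and all relaxed trajectories with $j$ steps. Then $\LMI(\sigma,\gamma)$ is feasible.

Suppose also that Assumption \ref{as} holds. Let $\kappa\ge2$ bound the norms of $A,B,C,D,D^\dagger,F,K_1,K_2$ and the numbers $\gamma$, $1/\sigma$, $1/\lambda_i$, $1/(1-\lambda_i\Delta_{\max})$, and $1/(\Delta_{\max}-\Delta_{\min})$. Then every level with
\begin{equation}\label{eq:level}
N\ge\kappa^\nu c/\varepsilon,\qquad m\ge\kappa^{\nu N}
\end{equation}
is feasible, where $\nu$ is an absolute constant.
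\end{lemma}
\begin{IEEEproof}
1. Put $h:=1+\max_b\|H(b)\|$, fix $N\ge4ch^2/(\sigma^2\varepsilon)$, and let
\[
\phi(\zeta):=\gamma^2\|w\|^2-\|Fx\|^2-\tfrac\varepsilon2\|\zeta\|^2.
\]
For $0\le j\le N$, modes $b_0,\dots,b_{j-1}$, and an arbitrary vector $X=(\zeta_0,\dots,\zeta_{j-1},\xi_j)$, define
\begin{gather*}
d_k:=\xi_{k+1}-H(b_k)\zeta_k,\qquad g_k:=G(b_k)\zeta_k,\\
\Psi(X):=c\|\xi_0\|^2+\sum_{k<j}\sigma^{-2k}\phi(\zeta_k),\\
R(X):=\sum_{k<j}\sigma^{-2k}(\|d_k\|^2+\|g_k\|^2).
\end{gather*}
If $X$ is a relaxed trajectory, in particular if $R(X)=0$, then \eqref{eq:diss} gives
\begin{equation}\label{eq:coercive}
\Psi(X)\ge\varepsilon'\|X\|^2,\qquad\varepsilon':=\varepsilon/(2+2h^2).
\end{equation}
Thus $R$ is positive on the compact set of modes and unit vectors $X$ with $\Psi(X)\le0$. Hence there is $\tau>0$ such that $\Psi+\tau R$ is positive definite for all $j\le N$ and all modes. This $\tau$ does not depend on $m$.

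2. Choose a mode $b_a$ in each cell $a$. For a word $\omega$ of length $j\le N$, form $R$ with the corresponding modes and set
\[
V_\omega(\xi):=\sigma^{2j-2}\min\{\Psi(X)+\tau R(X):\xi_j=\xi\}.
\]
This is a positive definite quadratic form, equal to $c\sigma^{-2}\|\xi\|^2$ for the empty word. For $j<N$, appending one step to a minimizer gives
\begin{gather}
V_{\omega a}(\xi^+)\le\sigma^2V_\omega(\xi)+\phi(\zeta)+\tau r_a,\label{eq:bellman}\\
r_a:=\|\xi^+-H(b_a)\zeta\|^2+\|G(b_a)\zeta\|^2,\notag
\end{gather}
for all $\zeta=(\xi,w)$ and $\xi^+$.

For $\omega\in\Sigma^N$, let $\xi^\top P_\omega\xi$ be the average of $V_{\omega'}(\xi)$ over the suffixes $\omega'$ of $\omega$ of lengths $0,\dots,N-1$. The words $\omega'a$ are the suffixes of $\omega^+$ of lengths $1,\dots,N$. Averaging \eqref{eq:bellman} and using $V_{\omega^+}\ge0$, we obtain
\[
(\xi^+)^\top P_{\omega^+}\xi^+\le\sigma^2\xi^\top P_\omega\xi+\phi(\zeta)+\tau r_a+\frac{c\|\xi^+\|^2}{\sigma^2N}.
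\]

The function $\min\{f_i,\Delta_{\max}\}$ has Lipschitz constant at most $(1+(1+\lambda_i\Delta_{\max})^2)/\lambda_i$. Hence there is $L$, independent of $m$, such that $\|H_{a,q}-H(b_a)\|$ and $\|G_{a,q}-G(b_a)\|$ are at most $L/m$. Also,
\[
\|g\|^2\le2g_1^\top g_2+\|g_1-g\|^2+\|g_2-g\|^2
\]
for any vectors, since the two sides differ by $\|g_1+g_2-g\|^2$. Take $g=G(b_a)\zeta$, $g_1=G_{a,1}\zeta$, $g_2=G_{a,2}\zeta$, $\xi^+=H_{a,q}\zeta$, and $U_{\omega,a}=\tau I$. Then
\[
\Gamma_{\omega,a}-H_{a,q}^\top P_{\omega^+}H_{a,q}\succeq\Big(\frac\varepsilon4-\frac{3\tau L^2}{m^2}\Big)I.
\]
By a Schur complement, \eqref{eq:LMI} holds if $m^2>12\tau L^2/\varepsilon$.

3. Now let Assumption \ref{as} hold. All implied constants in this step are absolute. We have $h,L\le\kappa^{O(1)}$. For $N$ as in \eqref{eq:level}, we also have $c,1/\varepsilon\le N\le\kappa^N$. It therefore suffices to find $\tau\le\kappa^{O(N)}$.

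Given $X$ and the modes $b_k$, we construct a nearby relaxed trajectory $X'$ with $\xi_0'=\xi_0$. Suppose that $\xi_k'$ is known. We omit the index $k$ and write $\mu_i:=1-\lambda_i\Delta_{\max}$.

If $|\tan\theta_i|\ge\mu_i$, put $y_i':=v_i'\cot\theta_i$ and keep $\theta_i$. Here $|\sin\theta_i|\ge\mu_i/\sqrt2$.

If $|\tan\theta_i|<\mu_i$, then $f_i(\theta_i)>\Delta_{\max}$, so $i\in S$ and $E=\Delta_{\max}$. Also $|v_i|\le\mu_i|y_i|+\sqrt2|g_i|$. Let $y_i'$ be a point nearest to $y_i$ with $|v_i'|\le\mu_i|y_i'|$. Replace $\theta_i$ by an angle with $v_i'=y_i'\tan\theta_i'$ and $|\tan\theta_i'|\le\mu_i$. Since $f_i(\theta_i')\ge\Delta_{\max}$, we still have a mode, with the same $S$ and $E$.

In both cases
\[
|y_i'-y_i|\le\sqrt2\,\kappa\,(|v_i'-v_i|+|g_i|).
\]
Put $w':=w+D^\dagger(y'-y-C(x'-x))$, so that $Cx'+Dw'=y'$, and put $\xi_{k+1}':=H(b_k)\zeta_k'$. Then
\begin{align*}
\|\zeta_k'-\zeta_k\|&\le\kappa^{O(1)}(\|\xi_k'-\xi_k\|+\|g_k\|),\\
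\|\xi_{k+1}'-\xi_{k+1}\|&\le h\|\zeta_k'-\zeta_k\|+\|d_k\|.
\end{align*}
Induction gives $\|X-X'\|^2\le\psi R(X)$ for some $\psi\le\kappa^{O(N)}$, which we may take to bound the norm of the form $\Psi$ as well. By \eqref{eq:coercive} for $X'$,
\begin{align*}
\Psi(X)&\ge\varepsilon'\|X'\|^2-2\psi\|X'\|\|X-X'\|-\psi\|X-X'\|^2\\
&\ge\tfrac{\varepsilon'}2\|X'\|^2-(2\psi^3/\varepsilon'+\psi^2)R(X).
\end{align*}
Since $X'=0$ and $R(X)=0$ together imply $X=0$, the choice $\tau:=1+\psi^2+2\psi^3/\varepsilon'$ works.
\end{IEEEproof}

In a relaxed trajectory, a sensor with $v_i=y_i=0$ may win the arbitration and dictate the gain. The next lemma shows that small noise can produce the same effect. Define
\[
\beta_i[k]:=\begin{cases}\log(1+\lambda_iE[k])&\text{if }i\in S[k]\\0&\text{otherwise.}\end{cases}
\]
We call an infinite relaxed trajectory \emph{regular} if, for each $i$, either $\beta_i\equiv0$ or $\liminf_j j^{-1}\sum_{k<j}\beta_i[k]>0$.

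\begin{lemma}\label{lem:real}
Under Assumption \ref{as}, every finite or regular relaxed trajectory is a uniform limit of trajectories.
\end{lemma}
\begin{IEEEproof}
We first construct measurements $y'$ and memories $v'$ that obey the protocol and produce the same values $E[k]$.

If $\beta_i\equiv0$, then $i\in S[k]$ only when $E[k]=0$, so $v_i$ is constant. If this constant is zero, then $y_i\equiv0$ by \eqref{eq:sector}. We leave such a sensor unchanged, so that its $E_i'$ is $-\infty$.

For each remaining sensor, a \emph{gap} is a maximal time interval on which $v_i=0$. Outside gaps put $v_i':=v_i$. At the start of a gap give $v_i'$ a small positive value, and within the gap put $v_i'[k+1]:=e^{-\beta_i[k]}v_i'[k]$.

For $i\in S[k]$, put $y_i'[k]:=v_i'[k+1]$. If neither $k$ nor $k+1$ lies in a gap, then $E_i'=f_i(\theta_i[k])$. If both do, then $E_i'=E[k]$. If exactly one does, then $f_i(\theta_i[k])\in\{1/\lambda_i,\infty\}$, so $E[k]=\Delta_{\max}$, and $E_i'>\Delta_{\max}$ when the starting value is small. This imposes at most two conditions per gap. In all cases $\min\{E_i',\Delta_{\max}\}=E[k]$.

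For $i\notin S[k]$ we have $v_i'[k+1]=v_i'[k]$. By \eqref{eq:sector}, $v_i[k]$ and $y_i[k]$ are both zero or have the same sign. In the first case put $y_i'[k]:=v_i'[k]$. In the second, let $y_i'[k]$ be $y_i[k]$ moved a small fraction of the way to $v_i[k]$. Then $E_i'=0$ or $E_i'<E[k]$.

Consequently, if $E[k]>0$, the protocol returns exactly $S[k]$ and $E[k]$. If $E[k]=0$, then $y'[k]=v'[k]=v'[k+1]$, and the protocol returns $E=0$ and this memory whichever sensor it selects.

In an infinite gap, $v_i'$ decays exponentially by regularity. Hence there is $\varrho\in(0,1)$ such that, for every $\epsilon>0$, our choices can be made with
\[
\|v'[k]-v[k]\|\le\epsilon\varrho^k,\qquad\|y'[k]-y[k]\|\le\epsilon.
\]
The equation
\[
\chi[k+1]=A\chi[k]+BK(E[k])(v'[k+1]-v[k+1])
\]
has a solution with $\sup_k\|\chi[k]\|=O(\epsilon)$. Indeed, on the spectral subspace of eigenvalues of modulus less than one, we solve forward from zero. On the complementary spectral subspace we sum backward from the end of the horizon. This sum converges because the negative powers of $A$ grow at most polynomially there.

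Now $x':=x+\chi$, $v'$, and $w':=w+D^\dagger(y'-y-C\chi)$ form a trajectory within $O(\epsilon)$ of the given one.
\end{IEEEproof}

For the third lemma we use Kesten's theorem \cite{Kesten}: for a stationary real sequence $(Y_k)$, one has $\liminf_j j^{-1}\sum_{k<j}Y_k>0$ almost surely on the event $\sum_{k<j}Y_k\to\infty$.

\begin{lemma}\label{lem:exp}
Under Assumption \ref{as}, practical stability implies $\sigma_*<1$. Furthermore, whenever $\sigma_*<\sigma_1<1$, there is $M$ such that all trajectories satisfy
\begin{equation}\label{eq:conv}
\|\xi[k]\|\le M\sigma_1^k\|\xi[0]\|+M\sum_{l<k}\sigma_1^{k-l}\|w[l]\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
1. We claim that there is $T$ such that $\|\xi[T]\|<1/2$ for all relaxed trajectories with $\|\xi[0]\|=1$ and $w=0$. Suppose not.

Let $\Omega$ be the compact, shift-invariant space of sequences $(\hat\xi_k,b_k)_{k\ge0}$ of unit vectors and modes with
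\[
G(b_k)(\hat\xi_k,0)=0,\qquad H(b_k)(\hat\xi_k,0)=\mu_k\hat\xi_{k+1},
\]
where $\mu_k:=\|H(b_k)(\hat\xi_k,0)\|$. A finite sequence of this kind can always be continued, since the protocol supplies a mode at every state. So for each $T$ some point of $\Omega$ has $\mu_0\cdots\mu_{T-1}\ge1/2$.

As in the Krylov--Bogolyubov construction, average the point masses at its first $T$ shifts and take a weak limit point as $T\to\infty$. The limit is an invariant probability measure. The function $\log\mu_0$ is upper semicontinuous and bounded above, so its mean under this measure is nonnegative. In particular it is integrable.

By Birkhoff's theorem, $\lim_j j^{-1}\sum_{k<j}\log\mu_k\ge0$ with positive probability. By Kesten's theorem for $-\log\mu_k$, almost surely on this event $\mu_0\cdots\mu_{j-1}$ does not tend to zero. Next, $\beta_i\ge0$ has integral zero over the invariant event on which its Birkhoff limit is zero. Hence $\beta_i\equiv0$ almost surely on that event.

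It follows that, for some point of $\Omega$, the sequence $\xi[k]:=\mu_0\cdots\mu_{k-1}\hat\xi_k$ is a regular relaxed trajectory with $w=0$ that does not tend to zero. By \eqref{eq:sector}, $\limsup_k\|x[k]\|\ge\ell$ for some $\ell>0$. Approximate it within $\epsilon$ by Lemma \ref{lem:real} and divide by $\epsilon$. This gives trajectories with $\|w[k]\|\le1$ and $\limsup_k\|x[k]\|\ge\ell/\epsilon-1$ for every $\epsilon>0$, contrary to practical stability.

2. By compactness, $\|\xi[T]\|\le1/2$ remains true for $\|\xi[0]\|=1$ and uniformly small noise. Homogeneity and the boundedness of $H$ then give
\begin{equation}\label{eq:Tstep}
\|\xi[T]\|\le\sigma_1^T\|\xi[0]\|+M'\max_{l<T}\|w[l]\|
\end{equation}
with $\sigma_1=2^{-1/T}$ and some $M'$. Iterating \eqref{eq:Tstep} gives \eqref{eq:conv} for this $\sigma_1$. By \eqref{eq:sector}, $\|\xi[1]\|=O(\|x[0]\|+\|w[0]\|)$. Applying \eqref{eq:conv} from time $1$ therefore shows that $\sigma_*<1$.

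Finally, let $\sigma_*<\sigma_1<1$ be arbitrary. The definition of $\sigma_*$, causality, and \eqref{eq:sector} give \eqref{eq:Tstep} for a sufficiently large $T$, and hence \eqref{eq:conv}.
\end{IEEEproof}

The last lemma passes from zero to arbitrary initial states.

\begin{lemma}\label{lem:steer}
If Assumption \ref{as} holds and $\sigma_*<1$, then $\gamma_*<\infty$, and there is $c_2$ such that, for all trajectories and all $j$,
\[
\Big(\sum_{k<j}\|z[k]\|^2\Big)^{1/2}\le\gamma_*\Big(\sum_{k<j}\|w[k]\|^2\Big)^{1/2}+c_2\|\xi[0]\|.
\]
\end{lemma}
\begin{IEEEproof}
The gain is finite by \eqref{eq:conv} and Young's convolution inequality. Let $X_s$ be the spectral subspace of $A$ for eigenvalues of modulus less than one. Then $A$ is invertible on $Q:=\mathbb R^{n_x}/X_s$.

The noise $w=D^\dagger(y-Cx)$ imposes any desired measurements. Starting with zero memory, consider the three-step \emph{pulses}
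\[
y=(0,\ s\mathbf e_i,\ 0),\qquad y=\Big(s\mathbf e_i,\ \frac{s\mathbf e_i}{1+\lambda_iE},\ 0\Big),
\]
where $s\in\mathbb R$ and $E\in[\Delta_{\min},\Delta_{\max}]$. Each ends with zero memory and maps $x$ to $A^3x+sg$, where, respectively,
\begin{align*}
g&=ABK(\Delta_{\max})\mathbf e_i,\\
g&=A^2BK(\Delta_{\max})\mathbf e_i+ABK(E)\mathbf e_i/(1+\lambda_iE).
\end{align*}
The smallest $A$-invariant subspace $Q_0\subseteq Q$ containing these vectors contains every $BK(E)\mathbf e_i$. On $Q/Q_0$ the closed loop thus obeys $x[k+1]=Ax[k]$. Since $\sigma_*<1$, we must have $Q_0=Q$.

For every $t_0$, the vectors $A^tg$ with $t\ge t_0$ span $A^{t_0}Q=Q$. We can therefore choose successively a basis $A^{t_1}g_1,A^{t_2}g_2,\dots$ of $Q$ with $t_{l+1}\ge t_l+3$. Apply the $l$th pulse so that it ends $t_l$ steps before a common final time, with $y=0$ between pulses. This reaches any class in $Q$ from rest, with zero memory.

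Now fix a trajectory. One further step with $y=v[0]$ loads the memory $v[0]$ and applies the input $K(\Delta_{\max})v[0]$. Since $A$ is invertible on $Q$, we can thus steer from rest to $(x[0]+\chi,v[0])$ with $\chi\in X_s$, in a fixed number of steps. Both $\chi$ and the steering noise are linear in $\xi[0]$.

From there, use the noise $w[k]-D^\dagger CA^k\chi$ for $j$ steps and zero afterwards. For these $j$ steps the measurements are those of the given trajectory. With the same resolution of ties, the state is $x[k]+A^k\chi$. The steering noise and the sequence $A^k\chi$ have $\ell^2$-norm $O(\|\xi[0]\|)$. The definition of $\gamma_*$ and the triangle inequality finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:GS}]
1. We prove (a). Let $b=(\theta,S,E)\in a$ and $G(b)\zeta=0$. Then $(y_i,v_i)=r_i(\cos\theta_i,\sin\theta_i)$ for some $r_i\in\mathbb R$, and
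\[
(G_{a,1}\zeta)_i(G_{a,2}\zeta)_i=r_i^2\sin(\theta_i-\theta_i^{a,1})\sin(\theta_i-\theta_i^{a,2})\le0.
\]
Also, $H(b)$ is a convex combination of $H_{a,1}$ and $H_{a,2}$. Write $\|\xi\|_\omega^2:=\xi^\top P_\omega\xi$. The finitely many strict inequalities \eqref{eq:LMI} give $\varepsilon\in(0,\gamma^2)$ with
\begin{equation}\label{eq:step}
\|H(b)\zeta\|_{\omega^+}^2+\|Fx\|^2+\varepsilon\|\zeta\|^2\le\sigma^2\|\xi\|_\omega^2+\gamma^2\|w\|^2.
\end{equation}
Along a trajectory with $\delta=0$, start from any word and append a cell containing the current mode at each step. Summing \eqref{eq:step} gives $\gamma_*^2\le\gamma^2-\varepsilon$.

For general $\delta$, put
\[
\hat v_i:=y_i+\mathrm{sign}(v_i-y_i)\max\{|v_i-y_i|-\delta_i,0\},
\]
so that $|\hat v_i-v_i|\le\delta_i$. If $E_i'\ge0$, the line through $(y_i,\hat v_i)$ has an angle with $f_i(\theta_i)=E_i'$. If $E_i'<0$, then $i\notin S[k]$ and $\hat v_i=y_i$, and we take $\theta_i=\pi/4$. Thus $b=(\theta,S[k],E[k])$ is a mode with $G(b)(x,\hat v,w)=0$, while $\xi[k+1]=H(b)\zeta[k]$. Apply \eqref{eq:step} to $(x,\hat v,w)$ and use the triangle inequality. For some $\sigma_1\in(0,\sigma)$ and $M$ we get
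\[
\|\xi[k+1]\|_{\omega^+}\le\sigma_1\|\xi[k]\|_\omega+\gamma\|w[k]\|+M\max_i\delta_i.
\]
Replacing $w$ by $D^\dagger Dw$ does not change $\xi$, so iteration gives the ultimate bound. Iterating from time $1$, where $\|\xi[1]\|=O(\|x[0]\|+\|w[0]\|)$ for $\delta=0$, gives $\sigma_*\le\sigma_1$.

2. We prove (b). The proof of \cite[Thm.~3.1]{Wakaiki} uses only \eqref{eq:sector} and $E[k]\in[\Delta_{\min},\Delta_{\max}]$, so it applies to relaxed trajectories. It provides $V_k=x[k]^\top P(E[k])x[k]$, with $P(\cdot)\succ0$ affine, such that
\begin{multline*}
\sigma^2V_k-V_{k+1}+\gamma^2\|w[k]\|^2-\|z[k]\|^2\\ \ge\varepsilon_0(\|x[k]\|^2+\|w[k]\|^2).
\end{multline*}
Here $\varepsilon_0>0$ is uniform, because the matrix inequalities in that proof are strict on the compact set of pairs $(E[k],E[k+1])$. Sum with weights $\sigma^{-2k}$ and use $\|v[k+1]\|=O(\|x[k]\|+\|w[k]\|)$. This gives \eqref{eq:diss}, and Lemma \ref{lem:LMI} applies.

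3. We prove (c). Lemmas \ref{lem:exp} and \ref{lem:steer} give $\sigma_*<1$ and $\gamma_*<\infty$. By Lemma \ref{lem:real}, it suffices to check \eqref{eq:diss} on trajectories. For $\sigma>\sigma_*$, take $\sigma_1\in(\sigma_*,\sigma)$ in \eqref{eq:conv}. Young's inequality gives $c_1\ge1$ with
\begin{equation}\label{eq:energy}
\sum_{k<j}\frac{\|\zeta[k]\|^2}{\sigma^{2k}}\le c_1\Big(\|\xi[0]\|^2+\sum_{k<j}\frac{\|w[k]\|^2}{\sigma^{2k}}\Big).
\end{equation}
Hence \eqref{eq:diss} holds with $\varepsilon=1$ and $\gamma^2\ge c:=c_1(1+\|F\|^2)$, so $\LMI(\sigma,\gamma)$ is feasible.

Finally, let $\sigma=1$ and $0<t\le1$. Lemma \ref{lem:steer} implies
\begin{multline*}
\sum_{k<j}\|z[k]\|^2\le\Big(\gamma_*^2+\frac t2\Big)\sum_{k<j}\|w[k]\|^2\\+c_2^2\Big(1+\frac{2\gamma_*^2}t\Big)\|\xi[0]\|^2.
\end{multline*}
Add \eqref{eq:energy} multiplied by $\varepsilon:=t/(2c_1)$. We obtain \eqref{eq:diss} with $\gamma^2=\gamma_*^2+t$ and $c/\varepsilon=O(t^{-2})$. The number $\kappa$ can be chosen independently of $t$. Thus \eqref{eq:level} holds for $t=c_0/\sqrt N$ with a suitable $c_0$ and $m_0=\kappa^\nu$. Increasing $\gamma$ preserves \eqref{eq:LMI}, so \eqref{eq:rate} suffices.
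\end{IEEEproof}

\subsection{Switching control}
Let $\Delta_{\min}=\Delta_0<\dots<\Delta_r=\Delta_{\max}$. Given gains $K_1,\dots,K_r$, put $K(E):=K_p$ for $E\in(\Delta_{p-1},\Delta_p]$ and $K(\Delta_0):=K_1$. A mode now also carries an index $p$ with $E\in[\Delta_{p-1},\Delta_p]$, and $H(b)$ is formed with $K_p$. Each cell fixes $p$, so that $H_{a,1}=H_{a,2}$. With these changes, $\LMI(\sigma,\gamma)$ is defined by \eqref{eq:LMI}.

\begin{theorem}\label{thm:SC}
For switching control, parts (a) and (b) of Theorem \ref{thm:GS} hold, with \cite[Thm.~3.2]{Wakaiki} in (b). Part (c) holds with the hypothesis $\sigma_*<1$ in place of practical stability. Thus, under Assumption \ref{as}, $\LMI(1,\gamma)$ is feasible if and only if $\sigma_*<1$ and $\gamma_*<\gamma$.
\end{theorem}
\begin{IEEEproof}
The modes still form a compact set on which $G$ and $H$ are continuous. The proofs of (a), (b), Lemma \ref{lem:LMI}, Lemma \ref{lem:steer}, and the last assertion of Lemma \ref{lem:exp} carry over unchanged. Since $\sigma_*<1$ is assumed in (c), Lemma \ref{lem:real} is needed only on finite horizons.

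The construction in that lemma gives the correct gain except when $E[k]=\Delta_{p-1}$ with $p\ge2$. At such a time $\Delta_{\min}<E[k]<\Delta_{\max}$, so exactly one sensor $i$ transmits. Apart from sensors left identically zero, all ratios $v_i'[k]/y_i'[k]$ are finite and nonzero. For fixed $v'[0]$ and $S[\cdot]$, they determine $y'$ and $v'$ continuously. At each exceptional time, move the ratio of the transmitting sensor slightly away from $1$, and keep all other ratios. This preserves $S[k]$ and moves $E[k]$ into $(\Delta_{p-1},\Delta_p)$. Then define $x'$ and $w'$ as before.
\end{IEEEproof}

\subsection{Complexity}
For gain-scheduling control, level $(N,m)$ has at most $2(2m)^{n_y(N+1)}$ LMIs of dimension $2n_x+2n_y+n_w$. Under Assumption \ref{as} and for fixed $\kappa,c,\varepsilon$, the certificate of Lemma \ref{lem:LMI} therefore has size polynomial in $n_x$ and $n_w$ and exponential in $n_y$. Unless $\mathrm P=\mathrm{NP}$, no exact test runs in time polynomial in all three, even for fixed $\kappa,c,\varepsilon$. The reduction follows the use of maximum cuts in robustness analysis in \cite{PR}.

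\begin{proposition}
There are fixed $0<\Delta_{\min}<\Delta_{\max}<1$, $\gamma$, and $(N,m)$ with the following property. For rational $A,B$, with $C=D=F=K_1=K_2=I$ and $\lambda_i=1$, it is NP-hard to distinguish loops that are not practically stable for any $\delta$ from loops for which $\LMI(1,\gamma)$ is feasible at level $(N,m)$.
\end{proposition}
\begin{IEEEproof}
By \cite{BK}, there are constants $0<s<t$ such that, for graphs of bounded degree with $\ell$ edges, it is NP-hard to distinguish a maximum cut of at least $t\ell$ from one of at most $s\ell$. Remove isolated vertices and let $\Lambda\succeq0$ be the Laplacian. The maximum of $p^\top\Lambda q$ over $\|p\|_\infty,\|q\|_\infty\le1$ is four times the maximum cut, and is attained at a sign vector $p=q=\chi$. Fix rational thresholds and a rational $\mu$ with
\[
4\mu s\Delta_{\max}^2<1<4\mu t\Delta_{\min}^2,
\]
and put
\[
B:=-A:=\begin{bmatrix}0&(\mu/\ell)\mathbf1\mathbf1^\top\\ \Lambda&0\end{bmatrix}.
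\]
The norm of $B$ is bounded independently of the graph.

Suppose the cut is small. By \eqref{eq:sector}, relaxed trajectories satisfy
\[
x[k+1]=B\Theta[k]x[k]+B(I+\Theta[k])w[k],
\]
with $\Theta[k]$ diagonal and $\|\Theta[k]\|\le\Delta_{\max}$. For $w=0$ and any such matrices, the first block of $x[k]$ is a multiple of $\mathbf1$ for $k\ge1$. Two further steps multiply it by a scalar of modulus at most $4\mu s\Delta_{\max}^2<1$. The second block is bounded by $\|\Lambda\|$ times the preceding first block. Hence products of the matrices $B\Theta[k]$ decay exponentially, uniformly in the graph. Young's inequality gives \eqref{eq:diss} with $\sigma=\varepsilon=1$ and uniform $\gamma,c$. By \eqref{eq:level}, a fixed level is feasible.

Suppose the cut is large. Then $\sum_i|(\Lambda\chi)_i|\ge4t\ell$. Define $d>0$ by $d^2\mu\sum_i|(\Lambda\chi)_i|=\ell$, so that $d<\Delta_{\min}$. With entrywise absolute values, put
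\[
x:=(\mathbf1,\ d\Lambda\chi),\qquad v:=x+(d\chi,\ d^2|\Lambda\chi|).
\]
Then $|v_i-x_i|=d|x_i|$ and $Ax+Bv=x$. For $w=0$ no sensor transmits, so every multiple of $(x,v)$ is an equilibrium for every $\delta$.
\end{IEEEproof}

\begin{remark}
The levels in \eqref{eq:rate} and \eqref{eq:level} are worst-case guarantees, and they are large. Feasibility at any level is a valid certificate. Infeasibility at a single level does not by itself prove instability.
\end{remark}

\section{Numerical Example}
Let $a=1.05$, and consider the scalar system with
\begin{gather*}
A=-a,\quad B=C=D=F=\lambda_1=1,\\
K_1=0,\quad K_2=a,\quad 0.05=\Delta_{\min}<\Delta_{\max}<1.
\end{gather*}
The sector bound \eqref{eq:sector} allows $E[k]\equiv\Delta_{\min}$, which gives $x[k+1]=-1.05x[k]$. Hence no analysis based on \eqref{eq:sector} alone can prove stability, and the LMIs of \cite{Wakaiki} are infeasible for every $\sigma$ and $\gamma$.

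The actual loop is stable, and its gain can be found by hand. Let $\delta=0$ and $\alpha_k:=\alpha(E[k])$. A nonzero gain is used only when a transmission occurs, so
\[
x[k+1]=-a\alpha_ky[k]+aw[k].
\]
If $\alpha_{k+1}y[k+1]\ne0$, then $v[k+1]$ has the sign of $y[k+1]$, and by \eqref{eq:sector} so does $y[k]$. Since
\[
y[k+1]+a\alpha_ky[k]=aw[k]+w[k+1],
\]
we always have $\alpha_{k+1}y[k+1]=t_k(aw[k]+w[k+1])$ with $t_k\in[0,1]$. Therefore
\[
x[k+2]=(1-t_k)\,a\,w[k+1]-t_k\,a^2w[k].
\]
This proves practical stability and $\sigma_*=0$. From rest we also have $x[1]=aw[0]$, so $\gamma_*^2\le a^2+a^4$. A unit impulse gives $x=(0,a,-a^2,0,\dots)$, because $E_1'=1/21<\Delta_{\min}$ at time $1$. Hence
\[
\gamma_*=a\sqrt{1+a^2}=1.5225.
\]
By Theorem \ref{thm:GS}, $\LMI(1,\gamma)$ is feasible exactly when $\gamma>1.5225$.

The example also shows that the rank condition cannot be dropped from part (c). Take $\Delta_{\max}\ge1/a$, and add a second sensor with zero rows in $C,D$ and zero columns in $K_1,K_2$. For $\delta=0$ it has no effect after time $0$, so the loop remains practically stable. However, $x=1$, $v=(1+1/a,0)$ is a constant relaxed trajectory with $w=0$, $S=\{2\}$, and $E=\Delta_{\max}$. By \eqref{eq:step}, no level is feasible.

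\section{Conclusion}
For a noise matrix of full row rank and relative thresholds below one, we characterized practical stability for all absolute thresholds, the robust decay rate, and the $\ell^2$-gain of gain-scheduled event-triggered TOD loops by a hierarchy of LMIs. Without these assumptions, the hierarchy remains sufficient and covers the conditions of \cite{Wakaiki}. It remains open whether practical stability alone implies feasibility for switching control, and whether the bounds on the level can be reduced substantially. Joint design of the gains and thresholds is another natural problem.

\begin{thebibliography}{99}
\bibitem{Tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.
\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.
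\bibitem{Walsh} G. C. Walsh, H. Ye, and L. G. Bushnell, ``Stability analysis of networked control systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 10, 2002.
\bibitem{Donkers} M. C. F. Donkers, W. P. M. H. Heemels, N. van de Wouw, and L. Hetel, ``Stability analysis of networked control systems using a switched linear systems approach,'' \emph{IEEE Trans. Automat. Control}, vol. 56, 2011.
\bibitem{Wakaiki} M. Wakaiki, ``Stability and $\ell^2$-gain analysis of adaptive control systems with event-triggered try-once-discard protocols,'' arXiv:1705.05995, 2017.
\bibitem{Lifting} W. P. M. H. Heemels, G. E. Dullerud, and A. R. Teel, ``$\mathcal L_2$-gain analysis for a class of hybrid systems with applications to reset and event-triggered control: A lifting approach,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.
\bibitem{JR} M. Johansson and A. Rantzer, ``Computation of piecewise quadratic Lyapunov functions for hybrid systems,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.
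\bibitem{Traffic} G. de A. Gleizer and M. Mazo Jr., ``Towards traffic bisimulation of linear periodic event-triggered controllers,'' arXiv:2005.14504, 2020.
\bibitem{GM} G. de A. Gleizer and M. Mazo Jr., ``Self-triggered output-feedback control of LTI systems subject to disturbances and noise,'' arXiv:2007.02703, 2020.
\bibitem{LD} J.-W. Lee and G. E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' \emph{SIAM J. Control Optim.}, vol. 45, 2006.
\bibitem{PEDJ} M. Philippe, R. Essick, G. E. Dullerud, and R. M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' arXiv:1503.06984, 2015.
\bibitem{Ninite} L. Ninite, A. Banse, G. O. Berger, and R. M. Jungers, ``A path-complete approach for optimal control of switched systems,'' arXiv:2602.04310, 2026.
\bibitem{SGT} R. G. Sanfelice, R. Goebel, and A. R. Teel, ``Generalized solutions to hybrid dynamical systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 14, 2008.
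\bibitem{Kesten} H. Kesten, ``Sums of stationary sequences cannot grow slower than linearly,'' \emph{Proc. Amer. Math. Soc.}, vol. 49, 1975.
\bibitem{PR} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Systems}, vol. 6, 1993.
\bibitem{BK} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, 1999.
\end{thebibliography}
\end{document}
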